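# Robust Explanation at the Cost of Memory, Not Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging an explanation over a neighborhood makes it robust. In $d$ dimensions, however, the neighborhood must be $\sqrt d$ times wider than the perturbations it protects against, and faithfulness suffers. Tan & Tian (2023) studied this trade-off for SmoothGrad and asked for a general theory. We show that the trade-off is governed by what the explainer remembers about earlier queries.

Suppose an explainer answers $N$ queries about an $L$-Lipschitz black-box model, must be faithful at radius $\rho$, and stores $b\gtrsim\log N$ bits per query. We prove that the best achievable Lipschitz constant, up to a small additive tolerance, is
$$\Theta\Big(\frac L\rho\sqrt{1+\frac db}\Big).$$
The upper bound uses $\mathcal O(\log N)$ model calls per query, and the lower bound allows $2^b$. With unrestricted memory, any explanation method bounded by $L$ can be made $\mathcal O(L/\rho)$-Lipschitz and exactly faithful, deterministically, with one call per query and for an unlimited number of adversarial queries.

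## 1. Introduction

Feature attributions can change completely under imperceptible changes of the input (Ghorbani et al., 2019; Dombrowski et al., 2019). The standard remedy that avoids retraining is to average attributions over noisy copies of the input, as SmoothGrad does (Smilkov et al., 2017). Tan & Tian (2023) prove that SmoothGrad with noise level $\sigma$ is $\mathcal O(L/\sigma)$-Lipschitz on an $L$-Lipschitz model, and that large $\sigma$ harms faithfulness. They observe a similar trade-off across six methods and leave a general justification open.

The loss has a geometric source. SmoothGrad samples at distance about $\rho=\sigma\sqrt d$, so its Lipschitz constant is of order $\sqrt d\,L/\rho$. To resist a perturbation of size $\delta$, it must describe the model at distance $\delta\sqrt d$. This leads to three questions: *(1) Can another method avoid this loss? (2) Can it do so for any model, without retraining or extra model calls? (3) If there is a price, what exactly is it?*

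A deployed explainer answers a stream of queries, and its users can compare only the answers it has actually given. It can therefore obtain robustness by staying consistent with its own past. The danger is that an adversary may use earlier commitments to force a later answer far from the truth. We prove that a simple rule prevents this, and we determine how much must be remembered.

The closest work is Kornowski & Shamir (2022). They consider procedures that estimate the gradient of a smooth approximation of the model from $Q$ calls within distance $\rho$ of the input. Under a translation-invariance assumption, they show that its Lipschitz constant is $\Omega\big(\frac L\rho\sqrt{d/\log Q}\big)$. Their procedures treat each input separately. Our results show that for explanations, this kind of barrier disappears gradually as memory is added.

Our contributions are as follows:

- Projecting each explanation onto the set of answers consistent with the past gives a local average, with radius independent of the dimension and of the number of queries (Theorem 4.1). This rule attains the worst-case robustness–faithfulness frontier of every model up to constants (Corollary 4.2).
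- A cascade of such projections is exactly faithful and has the optimal Lipschitz constant $\mathcal O(L/\rho)$ (Theorem 4.3).
- Our main result gives matching upper and lower bounds for every memory budget $b\gtrsim\log N$, over all black-box explanation methods (Theorem 5.1).

All proofs are in Appendix A.

## 2. Related Work

**Robust Attribution.** Lipschitz robustness of explanations was proposed by Alvarez-Melis & Jaakkola (2018). Existing defenses typically average over perturbations (Smilkov et al., 2017; Yeh et al., 2019; Tan & Tian, 2023) or change the training procedure (Wang et al., 2020; Bhusal et al., 2026; Mehrpanah et al., 2026). Fokkema et al. (2023) and Bilodeau et al. (2024) prove impossibility results concerning recourse and hypothesis testing. Query logs have been used to detect attacks on classifiers (Chen et al., 2020). We know of no earlier quantitative relation between memory and explanation robustness.

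**Smoothing.** Averaging gradients over a ball of radius $\rho$ gives the constant $\mathcal O(\sqrt d\,L/\rho)$ (Duchi et al., 2012). The regularization of Lasry & Lions (1986) removes the factor $\sqrt d$ for gradient fields, but requires exponentially many black-box calls (Kornowski & Shamir, 2022).

**Lipschitz Extension.** A consistent answer always exists by the theorems of Kirszbraun (1934) and Minty (1970), whose inner-product inequality we reuse. Zaichyk et al. (2019) apply Kirszbraun extension to offline regression, and Jha & Raskhodnikova (2013) study Lipschitz filters for real-valued functions. Random partitions (Lee & Naor, 2005) give local averages whose Lipschitz constants grow with the dimension or the number of points. Our random-walk analysis is in the spirit of Ball (1992), although our walk runs backward through the query log and is not reversible.

## 3. Preliminary

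### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,\rho)$ for a closed ball. A *base explanation* is any map $G:\mathcal X\to\mathbb R^k$, such as Gradient, Integrated Gradients, LIME or SHAP.

For an $L$-Lipschitz model $f:\mathbb R^d\to\mathbb R$, the main example is $G=\nabla f$, which satisfies $\|G\|\le L$. Where $f$ is not differentiable, we take the shortest Clarke subgradient.

### 3.2. Explanation with Memory

An *explainer* receives queries $x_1,x_2,\dots$ and must return $\phi_t\in\mathbb R^k$ before seeing $x_{t+1}$. We write $G_t=G(x_t)$.

A distance $\Delta$ is *admissible* if
$$\Delta(x,x')^2=\|z(x)-z(x')\|^2+m(x,x'),$$
where $z$ takes values in a Hilbert space and $m$ is a pseudometric. Such a $\Delta$ satisfies the triangle inequality.

The Euclidean distance is admissible. So is the square root of any metric, which covers $\ell_\infty$ perturbations and word substitutions. Section 4 allows any admissible $\Delta$. Section 5 uses the Euclidean distance.

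### 3.3. Definitions

**Definition 3.1 (Robustness).** The answers are *$K$-Lipschitz* if $\|\phi_s-\phi_t\|\le K\Delta(x_s,x_t)$ for all $s,t$.

**Definition 3.2 (Faithfulness).** An answer at $x$ is *faithful at radius $\rho$* if it belongs to
$$\mathcal C_\rho(x)=\operatorname{conv}\{G(y):\Delta(x,y)\le\rho\}.$$

A faithful answer inherits every convex property that the base explanation has throughout the neighborhood. For example, if a feature is always irrelevant there, or always outranks another, the answer says the same. For gradients, $\mathcal C_\rho(x)$ is contained in the subdifferential of Goldstein (1977).

Tan & Tian (2023) measure faithfulness by the distance to the vector $p(x)$ of occlusion slopes. Corollary 4.2 treats that measure.

## 4. With Memory, Robustness Is Free

### 4.1. One Projection per Query

For $K\ge0$, return the consistent answer closest to the base explanation:
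$$\phi_t=\arg\min\big\{\|v-G_t\|:\ \|v-\phi_s\|\le K\Delta(x_s,x_t)\ \text{ for all } s<t\big\}.\tag{1}$$
This is one convex program and needs no model call besides $G_t$.

**Theorem 4.1.** *For every base explanation and every query sequence, rule (1) is well defined and its answers are $K$-Lipschitz. Moreover, the following hold for every $t$.*

1. *There is a random index $\tau\le t$ such that*
$$\phi_t=\mathbb E\,G_\tau,\qquad K^2\,\mathbb E\,\Delta(x_\tau,x_t)^2\le5\,\mathbb E\|G_\tau-\phi_t\|^2.$$
2. *$\|\phi_t-G_t\|\le2\omega_t$, where $\omega_t=\max_{s\le t}\big(\|G_s-G_t\|-\tfrac K5\Delta(x_s,x_t)\big)$.*

**Connection with SmoothGrad.** If $\|G\|\le L$, the answer is an average of base explanations at root-mean-square distance at most $\sqrt5\,L/K$. For the same guarantee of robustness, SmoothGrad needs a distance of order $\sqrt d\,L/K$. Also, if $G$ is $K/5$-Lipschitz at the single point $x_t$, then $\phi_t=G_t$, whatever was asked before.

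**Connection with the matching principle.** Tan & Tian (2023) suggest that a faithful explanation should be about as robust as the model itself. The following makes this quantitative for any model and any target $p$. Define
$$U_p(K)=\tfrac12\sup_{x,x'}\big(\|p(x)-p(x')\|-K\Delta(x,x')\big).$$

**Corollary 4.2.** *Every $K$-Lipschitz map $\phi$ has $\sup_x\|\phi(x)-p(x)\|\ge U_p(K)$. Rule (1), with $G=p$ and constant $5K$, has $\|\phi_t-p(x_t)\|\le4U_p(K)$ on every query sequence.*

Such approximation is classical when all of $p$ is known in advance (Benyamini & Lindenstrauss, 2000, Chapter 2). Here it takes one evaluation per query.

### 4.2. Exact Faithfulness

Rule (1) may put a small weight on distant queries. This weight can be removed entirely. Let
$$C_t(\rho)=\operatorname{conv}\{G_s: s\le t,\ \Delta(x_s,x_t)\le\rho\}\subseteq\mathcal C_\rho(x_t).$$

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Given $L,\rho>0$, a deterministic explainer using only the pairs $(x_s,G_s)_{s\le t}$ achieves*
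$$\phi_t\in C_t(\rho),\qquad\|\phi_s-\phi_t\|\le C_0\frac L\rho\,\Delta(x_s,x_t)$$
*for all $s,t$, on every sequence with $\|G_t\|\le L$.*

*If instead $\|G_s-G_t\|\le H\Delta(x_s,x_t)+\omega$ for known $H,\omega$, the same holds with Lipschitz constant $20H+2C_0\omega/\rho$.*

The order $L/\rho$ cannot be improved: consider $f(y)=L|y_1|$ at the points $\pm2\rho e_1$. Since the explainer is deterministic, the queries may be chosen adaptively. The theorem does not require $G_t$ to be a function of $x_t$, and we use this freedom in Section 5.

## 5. Robustness-Faithfulness-Memory Trade-off

### 5.1. Why Memory Matters

Near a query, an explainer can explore only a few directions. In high dimension these are almost orthogonal to any unknown direction. A model can therefore look entirely different from two nearby inputs, with no affordable experiment at either input revealing the conflict. To answer consistently, the explainer must recall what it saw at the first.

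It need not recall that input exactly. It only has to find again the point at which it evaluated the model, and the new query already gives most of the information about that point. For queries at distance $\delta$, about $d\delta^2/\rho^2$ further bits are needed. Equating this with $b$ gives $\delta=\rho\sqrt{b/d}$.

### 5.2. A Model with Two Appearances

Let $u,w$ be orthonormal, let $0<\zeta\le1/4$, and put $x'=x+3\zeta w$. For $c\ge0$, let $\operatorname{clip}(a,c)$ be the point of $[-c,c]$ nearest to $a$. Define
$$\begin{aligned}P(y)&=\operatorname{clip}\big(\langle u,y-x\rangle,\ (2-\|y-x\|)_+\big),\\ F(y)&=P(y)-\operatorname{clip}\big(P(y),\ (\langle w,y-x\rangle-\zeta)_+\big).\end{aligned}\tag{2}$$
The function $P$ is $1$-Lipschitz, $F$ is $2$-Lipschitz, and both vanish outside $\mathbb B(x,2)$. Directly from (2):

- **(E1)** $P(y)=\langle u,y-x\rangle$ on $\mathbb B(x,1)$.
- **(E2)** $F=P$ near any $y$ with $\langle w,y-x\rangle<\zeta$.
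- **(E3)** $F=0$ near any $y$ with $|\langle u,y-x'\rangle|<\zeta$ and $|\langle w,y-x'\rangle|<\zeta$.

For random $u,w$, the model $F$ thus appears locally linear with slope $u$ from $x$, and identically zero from $x'$.

### 5.3. The Optimal Trade-off

Let $N\ge2$, $b\ge0$ and $Q\ge1$. An *$(N,b,Q)$-explainer* answers $N$ queries. In each round it makes at most $Q$ adaptive calls, at arbitrary points, for the value and gradient of the model. Between rounds it keeps a state with at most $2^{bN}$ possible values. It may use the round number, a read-only random seed of any length, and unlimited computation.

Fix a tolerance $0<\gamma\le1/20$. The explainer *achieves $K$* if, for every $L$-Lipschitz $f:\mathbb R^d\to\mathbb R$ and every sequence of queries fixed in advance, with probability at least $2/3$,
$$\|\phi_s-\phi_t\|\le K\|x_s-x_t\|+\gamma L,\qquad\operatorname{dist}\big(\phi_t,\mathcal C_\rho(x_t)\big)\le\gamma L\qquad\text{for all }s,t.\tag{3}$$

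**Theorem 5.1 (Main theorem).** *There are absolute constants $c,C>0$, and a constant $C_\gamma$ depending only on $\gamma$, such that the following hold.*

1. *Every $(N,b,Q)$-explainer that achieves $K$ satisfies*
$$K\ge c\,\frac L\rho\sqrt{1+\frac d{b+\log(NQ)}}.$$
2. *If $b,Q\ge C_\gamma\log N$, some $(N,b,Q)$-explainer achieves*
$$K\le C\,\frac L\rho\sqrt{1+\frac db}.$$

*In particular, for $b\ge C_\gamma\log N$ and $C_\gamma\log N\le Q\le2^b$, the optimal constant is $\Theta\big(\frac L\rho\sqrt{1+d/b}\big)$.*

With polynomially many queries and calls, dimension-free robustness is therefore possible exactly when the explainer stores $\Omega(d)$ bits per query.

*Remark 5.2.* The lower bound uses faithfulness only at inputs around which the model is affine. It therefore applies to any notion of faithfulness that asks for approximately the correct slope at such inputs. The upper bound works for every base explanation with $\|G\|\le L$, and on its success event the faithfulness error is zero.

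## 6. Conclusion

The factor $\sqrt d$ between robustness and faithfulness is unavoidable, up to a logarithm, for efficient black-box explainers that forget. Storing $b$ bits per query reduces it to $\sqrt{1+d/b}$, and no method does better. A complete log removes it with no additional model calls.

These results have limits. The answers depend on the order of the queries, although the guarantees hold for every order. We assume that convex programs are solved exactly, and our value $C_0=2^{19}$ is not optimized. The small-memory explainer is not time-efficient and is analyzed only for non-adaptive queries. Removing these last two restrictions is open. We report no experiments.

## References

Alvarez-Melis, D. and Jaakkola, T. On the robustness of interpretability methods. arXiv:1806.08049, 2018.

Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

Benyamini, Y. and Lindenstrauss, J. *Geometric Nonlinear Functional Analysis*. AMS, 2000.

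Bhusal, D., Alam, M. T., and Rastogi, N. Training for trustworthy saliency maps: Adversarial training meets feature-map smoothing. arXiv:2603.07302, 2026.

Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. Impossibility theorems for feature attribution. *PNAS*, 2024.

Braverman, M. and Rao, A. Information equals amortized communication. *FOCS*, 2011.

Chen, S., Carlini, N., and Wagner, D. Stateful detection of black-box adversarial attacks. *ACM Workshop on Security and Privacy on Artificial Intelligence*, 2020.

Dombrowski, A.-K., et al. Explanations can be manipulated and geometry is to blame. *NeurIPS*, 2019.

Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

Fokkema, H., de Heide, R., and van Erven, T. Attribution-based explanations that provide recourse cannot be robust. *JMLR*, 2023.

Garsia, A. *Martingale Inequalities*. Benjamin, 1973.

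Ghorbani, A., Abid, A., and Zou, J. Interpretation of neural networks is fragile. *AAAI*, 2019.

Goldstein, A. Optimization of Lipschitz continuous functions. *Math. Programming*, 1977.

Jha, M. and Raskhodnikova, S. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

Kornowski, G. and Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

Lee, J. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

Mehrpanah, A., Gamba, M., and Azizpour, H. Improving adversarial robustness of attribution via implicit regularization. arXiv:2605.29983, 2026.

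Minty, G. On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. AMS*, 1970.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Smilkov, D., et al. SmoothGrad: Removing noise by adding noise. arXiv:1706.03825, 2017.

Tan, Z. and Tian, Y. Robust explanation for free or at the cost of faithfulness. *ICML*, 2023.

Wang, Z., et al. Smoothed geometry for robust attribution. *NeurIPS*, 2020.

Yeh, C.-K., et al. On the (in)fidelity and sensitivity of explanations. *NeurIPS*, 2019.

Zaichyk, H., Biess, A., Kontorovich, A., and Makarychev, Y. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930, 2019.

## A. Proofs

### A.1. Proofs of Theorem 4.1 and Corollary 4.2

Let $D(s,t)^2=\|z_s-z_t\|^2+m(s,t)$ be an admissible distance on the indices, and let $T_t\in\mathbb R^k$ be arbitrary targets. Define $\psi=\mathsf{Proj}(D,T)$ recursively: $\psi_t$ is the point nearest to $T_t$ in
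$$\mathcal K_t=\{v:\|v-\psi_s\|\le D(s,t)\text{ for all }s<t\}.$$

**Lemma A.1.** *The set $\mathcal K_t$ is nonempty. There are nonnegative weights $\kappa_t$ and $(\lambda_{ts})_{s<t}$, summing to one, such that:*

*(a) $\psi_t=\kappa_tT_t+\sum_s\lambda_{ts}\psi_s$.*

*(b) $\|\psi_s-\psi_t\|=D(s,t)$ whenever $\lambda_{ts}>0$.*

*(c) $\big\|\sum_s\lambda_{ts}(z_s-z_t)\big\|\le\kappa_t\|T_t-\psi_t\|$.*

*Proof.* We use the following fact twice. If a point lies outside the convex hull of a finite set, a small move toward its projection on that hull decreases its distance to every point of the set.

By induction, $\|\psi_s-\psi_{s'}\|\le D(s,s')$ for $s,s'<t$. Suppose that $\|v-\psi_s\|^2=D(s,t)^2+\mu$ for all $s$ in some set $I$. For $s,s'\in I$, the triangle inequality for $m$ gives
$$\begin{aligned}\langle\psi_s-v,\psi_{s'}-v\rangle&\ge\tfrac12\big(D(s,t)^2+D(s',t)^2-D(s,s')^2\big)+\mu\\&\ge\langle z_s-z_t,z_{s'}-z_t\rangle+\mu.\end{aligned}\tag{4}$$

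Nonemptiness is the classical argument. For $t>1$, let $v$ minimize $\max_{s<t}(\|v-\psi_s\|^2-D(s,t)^2)$. Let $\mu$ be the minimum and $I$ the set of indices attaining the maximum. By the fact above, $v$ is a convex combination of $(\psi_s)_{s\in I}$. Averaging (4) with those weights gives $0\ge\mu$, so $v\in\mathcal K_t$.

Now let $I$ be the set of constraints that are tight at $\psi_t$. The same fact shows that $\psi_t\in\operatorname{conv}(\{T_t\}\cup\{\psi_s:s\in I\})$, which gives (a) and (b). Apply (4) with $v=\psi_t$ and $\mu=0$, multiply by $\lambda_{ts}\lambda_{ts'}$, and sum:
$$\Big\|\sum_s\lambda_{ts}(z_s-z_t)\Big\|\le\Big\|\sum_s\lambda_{ts}(\psi_s-\psi_t)\Big\|=\kappa_t\|T_t-\psi_t\|.\qquad\square$$

We read these weights as transition probabilities. Property (c) then says that the walk can drift only in proportion to its probability of stopping.

**Lemma A.2.** *For each $t$ there are a random index $\tau\le t$ and a number $A\ge0$ such that, with $B=\mathbb E\|T_\tau-\psi_\tau\|^2$,*
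$$\psi_t=\mathbb E\,T_\tau,\qquad\mathbb E\|T_\tau-\psi_t\|^2=A+B,\qquad\big(\mathbb E\,D(\tau,t)^2\big)^{1/2}\le\sqrt A+2\sqrt B.$$

*Proof.* Start at $S_0=t$. From index $s$, stop with probability $\kappa_s$, or move to $s'<s$ with probability $\lambda_{ss'}$. The number $\nu$ of moves is less than $t$. Put $\tau=S_\nu$, and let $\mathcal F_i$ record the first $i$ decisions.

By (a), the process equal to $\psi_{S_i}$ for $i\le\nu$ and to $T_\tau$ afterwards is a martingale. Its increments are orthogonal. With (b), this gives the first two identities for
$$A=\mathbb E\sum_{i<\nu}D(S_i,S_{i+1})^2=A_z+A_m,$$
where $A_z$ and $A_m$ are the contributions of $z$ and $m$.

Let $X_i=(z_{S_{i+1}}-z_{S_i})\mathbf 1_{i<\nu}$ and $R=\|T_\tau-\psi_\tau\|$. By (c),
$$\|\mathbb E[X_i\mid\mathcal F_i]\|\le Y_i:=\kappa_{S_i}\|T_{S_i}-\psi_{S_i}\|\mathbf 1_{i\le\nu}=\mathbb E[R\mathbf 1_{\nu=i}\mid\mathcal F_i].$$
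Put $W_i=Y_0+\dots+Y_i$ and $W=W_\nu$. The standard compensator estimate (Garsia, 1973) reads
$$\mathbb EW^2\le2\sum_i\mathbb E[W_iY_i]=2\sum_i\mathbb E[W_iR\mathbf 1_{\nu=i}]=2\,\mathbb E[WR].$$
Cauchy–Schwarz gives $(\mathbb EW^2)^{1/2}\le2\sqrt B$.

The martingale sum $\sum_i(X_i-\mathbb E[X_i\mid\mathcal F_i])$ has second moment at most $A_z$. Hence
$$\big(\mathbb E\|z_\tau-z_t\|^2\big)^{1/2}\le\sqrt{A_z}+2\sqrt B.$$
The triangle inequality gives $\mathbb E\,m(\tau,t)\le A_m$. Therefore
$$\mathbb E\,D(\tau,t)^2\le(\sqrt{A_z}+2\sqrt B)^2+A_m\le(\sqrt A+2\sqrt B)^2.\qquad\square$$

*Proof of Theorem 4.1.* Take $D(s,t)=K\Delta(x_s,x_t)$ and $T=G$. Lemma A.1 shows that the rule is well defined, and it is $K$-Lipschitz by construction. Part 1 follows from Lemma A.2 and $(\sqrt A+2\sqrt B)^2\le5(A+B)$.

For part 2, let $V^2=\mathbb E\|G_\tau-G_t\|^2$. The mean minimizes the mean squared distance, so $\mathbb E\|G_\tau-\phi_t\|^2\le V^2$. By the definition of $\omega_t$ and part 1,
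$$V\le\tfrac15\big(\mathbb E\,D(\tau,t)^2\big)^{1/2}+\omega_t\le V/\sqrt5+\omega_t.$$
Thus $\|\phi_t-G_t\|\le V\le2\omega_t$. $\square$

*Proof of Corollary 4.2.* The first claim follows from $\|p(x)-p(x')\|\le K\Delta(x,x')+2\sup\|\phi-p\|$. For the second, apply Theorem 4.1 with constant $5K$, for which $\omega_t\le2U_p(K)$. $\square$

### A.2. Proof of Theorem 4.3

We repeatedly project toward the faithful set. The previous approximation is included as a block of coordinates in the distance. This lets each repetition increase the Lipschitz constant only slightly.

**Lemma A.3.** *Let $(h_t)$ be $K$-Lipschitz, with $\operatorname{dist}(h_t,C_t(r))\le\epsilon$ for all $t$. Let $T_t$ be the point of $C_t(r)$ nearest to $h_t$. Choose $0<\eta\le1/2$ and $\beta,r'>0$, and set*
$$\theta=1-\eta,\qquad D(s,t)^2=\theta^{-2}\|h_s-h_t\|^2+\beta^2\Delta(x_s,x_t)^2.$$
*Then $\psi=\mathsf{Proj}(D,T)$ is $(K/\theta+\beta)$-Lipschitz, and*
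$$\|\psi_t-h_t\|\le\frac{2\epsilon}\eta,\qquad\operatorname{dist}\big(\psi_t,C_t(r+r')\big)\le\frac{25\epsilon^2}{\eta^4\beta r'}.$$

*Proof.* The distance $D$ is admissible, with $h/\theta$ as one block of $z$. The Lipschitz bound is immediate.

*Step 1: the correction is small.* Put $e_t=\psi_t-h_t$ and $E=(1+\theta)\epsilon/\eta$. Assume inductively that $\|e_s\|\le E$ for $s<t$. By Lemma A.1(a),
$$e_t=\kappa_t(T_t-h_t)+\sum_s\lambda_{ts}e_s+\sum_s\lambda_{ts}(h_s-h_t).$$
By (c), the last sum has norm at most $\theta\kappa_t(\epsilon+\|e_t\|)$. Hence
$$(1-\theta\kappa_t)\|e_t\|\le\kappa_t(1+\theta)\epsilon+(1-\kappa_t)E=(1-\theta\kappa_t)E.$$
So $\|e_t\|\le E$ and $\|T_t-\psi_t\|\le\epsilon+E=2\epsilon/\eta$ for every $t$.

*Step 2: the walk is short.* Apply Lemma A.2 and put $\Lambda=\sqrt A+2\sqrt B$. Step 1 gives $\sqrt B\le2\epsilon/\eta$. Since $\|h_\tau-h_t\|\le\theta D(\tau,t)$,
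$$\sqrt A\le\big(\mathbb E\|T_\tau-h_t\|^2\big)^{1/2}\le\theta\Lambda+\epsilon.$$
Thus $\eta\Lambda\le\epsilon+4\epsilon/\eta$, and $\Lambda\le5\epsilon/\eta^2$. It follows that
$$V:=\big(\mathbb E\|T_\tau-T_t\|^2\big)^{1/2}\le\theta\Lambda+2\epsilon\le5\epsilon/\eta^2.$$

*Step 3: truncation.* The event $\mathcal E=\{\Delta(x_\tau,x_t)>r'\}$ has probability at most $\Lambda^2/(\beta r')^2$. Outside $\mathcal E$ we have $T_\tau\in C_\tau(r)\subseteq C_t(r+r')$. Hence
$$\mathbb E[T_\tau\mathbf 1_{\mathcal E^c}+T_t\mathbf 1_{\mathcal E}]\in C_t(r+r').$$
By Cauchy–Schwarz, this point is within $V\Lambda/(\beta r')$ of $\psi_t=\mathbb E\,T_\tau$. $\square$

*Proof of Theorem 4.3.* We start from $K_0$-Lipschitz answers $h^0$ with $\|h^0_t-G_t\|\le\epsilon_0$.

- For the first claim, take $h^0=0$, $K_0=0$ and $\epsilon_0=L$.
- For the second, take the answers of Theorem 4.1 with $K_0=5H$, so that $\epsilon_0=2\omega$. If $\omega=0$, simply return $G_t$.

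Obtain $h^{j+1}$ from $h^j$ by Lemma A.3 with
$$r_j=(1-2^{-j})\rho,\quad r'_j=2^{-j-1}\rho,\quad\eta_j=2^{-j-1},\quad\beta_j=2^{16-j}\frac{\epsilon_0}\rho,\quad\epsilon_j=64^{-j}\epsilon_0.$$
The hypothesis of the lemma is preserved, since $r_j+r_j'=r_{j+1}$ and
$$\frac{25\epsilon_j^2}{\eta_j^4\beta_jr_j'}=\frac{25}{2048}\,\epsilon_j\le\epsilon_{j+1}.$$
As $\prod_j(1-\eta_j)\ge1/4$, every $h^j$ is Lipschitz with constant
$$4\Big(K_0+\sum_j\beta_j\Big)=4K_0+2^{19}\epsilon_0/\rho.$$

Also $\|h_t^{j+1}-h_t^j\|\le4\cdot32^{-j}\epsilon_0$, so $\phi_t=\lim_jh_t^j$ exists. The limit has the same Lipschitz bound and lies in the closed set $C_t(\rho)$. Each $h^j_t$ depends only on the first $t$ pairs, so the same is true of $\phi_t$. This proves the theorem with $C_0=2^{19}$. $\square$

*Remark A.4.* If the first $t$ queries are at mutual distance at least $\Delta_{\min}>0$, the limit is reached after finitely many stages. By Cauchy–Schwarz, the distance at stage $j$ is at least $\|h^j_s-h^j_{s'}\|+\eta_j\beta_j\Delta(x_s,x_{s'})$. Once $16^j\ge\rho/\Delta_{\min}$, the last term is at least $2\epsilon_j$ for $s\ne s'$. The targets are then consistent with each other, so they are returned unchanged, and later stages do nothing.

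### A.3. Proof of Theorem 5.1: Lower Bound

Hiding a random direction is a standard device in oracle lower bounds, and is used by Kornowski & Shamir (2022). We combine it with the multi-instance method for algorithms with advice: we make success on many independent instances so unlikely that a union bound over memory states is affordable.

We use the spherical cap bound. For a uniform unit vector $w\in\mathbb R^{d'}$, a fixed unit vector $e$ and $a\ge0$,
$$\Pr[\langle w,e\rangle\ge a]\le e^{-d'a^2/2}.\tag{5}$$

The model $L|y_1|$, queried at $\pm2\rho e_1$, gives $4\rho K\ge(2-3\gamma)L$. Hence $K\ge L/(3\rho)$ always. Rescale so that $L=2$ and $\rho=1/2$, and define
$$\zeta^2=\frac{18\ln(40\cdot8^bNQ)}d,\qquad p_0=4e^{-d\zeta^2/18}=\frac1{10\cdot8^bNQ}.$$
If $\zeta>1/4$, the bound $K\ge L/(3\rho)$ already proves the claim. Assume therefore that $\zeta\le1/4$, which forces $d\ge2$. It suffices to derive a contradiction from $K\le1/(30\zeta)$.

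**The instance.** Let $n=\lfloor N/2\rfloor$, and fix $n$ large cubes at mutual distance at least $10$. Independently, draw $x_i'$ uniformly from the $i$-th cube and draw a uniform orthonormal pair $(u_i,w_i)$. Put $x_i=x_i'-3\zeta w_i$, define $P_i,F_i$ by (2), and let
$$f_0=\sum_iP_i,\qquad f_1=\sum_iF_i.$$
The summands have separated supports, so both models are $2$-Lipschitz.

The queries are $x_1,\dots,x_n$ (phase one) followed by $x_1',\dots,x_n'$ (phase two). If $N$ is odd, the last query is repeated. We run the explainer on both models with the same seed.

**Phase one does not distinguish the models.** If the cubes are large enough, the law of $(x_i,u_i,w_i)_i$ is within total variation distance $1/20$ of the law in which each $x_i$ is uniform in its cube and independent of everything else.

Under the latter law, condition on the seed and on $(x_i,u_i)_i$. This fixes phase one on $f_0$, while each $w_i$ remains uniform on the unit sphere of $u_i^\perp$. By (E2), a call at $y$ distinguishes the models only if $\|y-x_i\|\le2$ and $\langle w_i,y-x_i\rangle\ge\zeta$ for some $i$. At most one $i$ meets the first condition. By (5), the probability is at most $e^{-(d-1)\zeta^2/8}\le p_0$.

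The two runs therefore coincide throughout phase one, except with probability at most $nQp_0+1/20\le3/20$.

**Phase two cannot find every hidden direction.** Consider the run on $f_1$, and let $\phi_i'$ be the answer at $x_i'$. After this answer, add a dummy call at $x_i'+\phi_i'/\|\phi_i'\|$, or at $x_i'$ if $\phi_i'=0$. Phase two now has at most $n(Q+1)\le NQ$ calls.

Say that a call at $y$ *hits* $i$ if $y\in\mathbb B(x_i',3)$ and
$$\max\{|\langle u_i,y-x_i'\rangle|,\ |\langle w_i,y-x_i'\rangle|\}\ge\zeta.$$
By (E3), a call that hits no index returns value and gradient zero. Condition on the seed and on all the $x_i'$. The pairs $(u_i,w_i)$ remain independent and uniform. By (5), a fixed point hits $i$ with probability at most $p_0$.

Start phase two from a fixed memory state, and fix distinct call numbers $t_1,\dots,t_n$. Consider a modified run in which calls in $\mathbb B(x_i',3)$ return zero before call $t_i$, and all other calls return the truth.

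If in the true run each $i$ is first hit at call $t_i$, the two runs coincide. In the modified run, the location of call $t_i$ depends only on the pairs $(u_j,w_j)$ with $t_j<t_i$. Revealing the pairs in the order of the $t_i$ shows that the probability that call $t_i$ hits $i$ for every $i$ is at most $p_0^n$.

The balls $\mathbb B(x_i',3)$ are disjoint, so first hits do occur at distinct calls. Take a union bound over the call numbers and over all memory states. Since $N\le3n$, the probability that the actual run hits every index is at most
$$2^{bN}(NQ)^np_0^n\le(8^bNQp_0)^n\le1/10.$$

**Conclusion.** Since $\frac13+\frac13+\frac3{20}+\frac1{10}<1$, there is an outcome in which (3) holds for both models, the runs coincide in phase one, and some index $i$ is not hit in phase two.

By (E1) and faithfulness on $f_0$, the common answer at $x_i$ is within $0.1$ of $u_i$. Robustness on $f_1$ gives
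$$\|\phi_i'-u_i\|\le0.1+3\zeta K+0.1\le0.3.$$
Then $\langle u_i,\phi_i'\rangle/\|\phi_i'\|\ge0.7/1.3>\zeta$, so the dummy call hits $i$. This is a contradiction. $\square$

### A.4. Proof of Theorem 5.1: Upper Bound

We run the explainer of Theorem 4.3 on short sketches. By exact faithfulness, its answer involves only nearby earlier queries. The full explanations attached to those queries can be recovered from short labels.

Rescale so that $L=1$. If $b>d$, append coordinates that $G$ ignores, raising the dimension to $\lceil b\rceil$. We may therefore assume $b\le d$. Put
$$\ell=\lfloor b/12\rfloor,\qquad r=\rho/2,\qquad\delta=r\sqrt{\ell/d}\le r,\qquad\alpha=\frac\gamma{12C_0+4}.$$

**Anchors.** The following is a geometric form of the sampling-and-hashing protocol of Braverman & Rao (2011). The seed contains a homogeneous Poisson process on $\mathbb R^d\times[0,\infty)$, with one expected point in $\mathbb B(0,r)\times[0,1]$. We call the last coordinate time. Each point carries an independent uniform label of $6\ell$ bits. The *anchor* $y(x)$ is the position of the earliest point in $\mathbb B(x,r)\times[0,\infty)$.

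**Lemma A.5.** *For fixed $x,x'$ with $\|x-x'\|\le\delta$, the anchor $y(x)$ can be recovered from its label, the point $x'$ and the seed, except with probability $3e^{-\ell}$.*

*Proof.* Search for the label in the window $\mathbb B\big(x',r\sqrt{1+4\ell/d}\big)\times[0,\ell]$.

The time of the anchor is a standard exponential variable, so it exceeds $\ell$ with probability $e^{-\ell}$. Its position $y$ is uniform in $\mathbb B(x,r)$. By (5), except with probability $e^{-\ell}$,
$$\|y-x'\|^2\le r^2+\delta^2+2\delta r\sqrt{2\ell/d}\le r^2(1+4\ell/d).$$

The expected number of points in the window is $\ell(1+4\ell/d)^{d/2}\le e^{3\ell}$. The probability that another of them has the anchor's label is therefore at most $e^{3\ell}2^{-6\ell}\le e^{-\ell}$. $\square$

**Sketches.** Let $q=\lceil C_1\alpha^{-4}\log N\rceil$ for a large absolute constant $C_1$. The seed also contains independent vectors $\xi_1,\dots,\xi_q\sim\mathcal N(0,\delta^{-2}I)$ and an independent $q\times k$ matrix $\Pi$ with independent $\mathcal N(0,1/q)$ entries. Define the random Fourier features (Rahimi & Recht, 2007)
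$$\Phi(x)=q^{-1/2}\big(\cos\langle\xi_i,x\rangle,\ \sin\langle\xi_i,x\rangle\big)_{i\le q}.$$
Write $v_t=G(y(x_t))$ and $\chi(a)=\sqrt{2-2e^{-a^2/2}}$. The function $\chi$ is increasing on $[0,\infty)$, and $\chi(a)\le a$.

Each of the following events has probability at least $8/9$.

1. The recovery in Lemma A.5 succeeds for all pairs of queries at distance at most $\delta$. This is a union bound, since $3N^2e^{-\ell}\le1/9$ when $C_\gamma$ is large.
2. For all $s,t$, the distance $\|\Phi(x_s)-\Phi(x_t)\|$ is within $\alpha$ of $\chi(\|x_s-x_t\|/\delta)$. Indeed, its square is a mean of $q$ independent variables in $[0,4]$ with expectation $\chi(\|x_s-x_t\|/\delta)^2$. Hoeffding's inequality bounds all the deviations by $\alpha^2$.
3. For all $s,t$, we have $|\langle\Pi v_s,\Pi v_t\rangle-\langle v_s,v_t\rangle|\le\alpha^2$. This is the inner-product form of the lemma of Johnson & Lindenstrauss (1984), applied to $N$ vectors in the unit ball that are independent of $\Pi$.

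Assume that all three hold, which happens with probability at least $2/3$.

**The explainer.** In round $t$, call $G$ at the anchor $y(x_t)$ and store three items:

- the label of the anchor;
- the point $a_t$ nearest to $\Phi(x_t)$ in a fixed $\alpha$-net of the unit ball of $\mathbb R^{2q}$;
- the point $g_t$ nearest to $\Pi v_t$ in a fixed $\alpha$-net of the ball of radius $2$ in $\mathbb R^q$.

These take at most $6\ell+3q\log_2(5/\alpha)+2\le b$ bits when $C_\gamma$ is large. Event 3 gives $\|\Pi v_t\|\le2$, so both rounding errors are at most $\alpha$.

Apply Theorem 4.3 to the stored sequence $(a_s,g_s)_{s\le t}$, with norm bound $2$ and radius $1/2$. Its answers $\hat\phi_t$ are $4C_0$-Lipschitz in $a_t$ and have the form
$$\hat\phi_t=\sum_s\pi_{ts}g_s,$$
where $\pi_t$ is a probability vector supported on $\{s\le t:\|a_s-a_t\|\le1/2\}$. By Carathéodory's theorem, we may choose $\pi_t$ with at most $q+1$ nonzero entries.

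For each $s$ in this support, event 2 gives
$$\chi(\|x_s-x_t\|/\delta)\le\tfrac12+3\alpha<\chi(1),$$
so $\|x_s-x_t\|\le\delta$. Recover $y(x_s)$ from its label and $x_t$, call $G$ there to obtain $v_s$, and return
$$\phi_t=\sum_s\pi_{ts}v_s.$$
If a search does not find a unique point, return zero. Each round uses at most $q+2\le Q$ calls.

**Faithfulness.** Every anchor used lies within $r+\delta\le\rho$ of $x_t$. Hence $\phi_t\in\mathcal C_\rho(x_t)$.

**Robustness.** Since $\|\pi_s-\pi_t\|_1\le2$, event 3 gives $\|\phi_s-\phi_t\|^2\le\|\Pi(\phi_s-\phi_t)\|^2+4\alpha^2$. Accounting for the rounding errors,
$$\begin{aligned}\|\phi_s-\phi_t\|&\le\|\hat\phi_s-\hat\phi_t\|+4\alpha\\&\le4C_0\|a_s-a_t\|+4\alpha\\&\le\frac{4C_0}\delta\|x_s-x_t\|+(12C_0+4)\alpha.\end{aligned}$$
The last term equals $\gamma$. Thus (3) holds with $K=8C_0\sqrt{d/\ell}/\rho=\mathcal O(\sqrt{d/b}/\rho)$. $\square$
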